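# Simultaneously Optimal Sample and Communication Complexity for Parameter-Agnostic Distributed Minimax Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

A distributed stochastic method spends two resources, samples and communication rounds. For nonconvex-strongly-concave minimax problems, we show that fixing their ratio in advance costs a zero-respecting method a factor $\Omega(\kappa^{1/4})$ in one of them when the condition number $\kappa$ and the initial gap $\Delta$ are unknown. We then propose D-Audit, which learns the ratio by identifying the cause of each stall. Its only inputs are an initial point and the accuracy $\epsilon$. On a fixed network with $n$ nodes and diameter $D$, and for $\epsilon$ below an inverse-polynomial threshold, it finds an $\epsilon$-stationary point with $O(\kappa L\Delta\sigma^2/(n\epsilon^4))$ samples per node and $O(D\sqrt\kappa L\Delta/\epsilon^2)$ rounds. Both counts match worst-case lower bounds for fully tuned zero-respecting methods, up to universal constants. The earlier parameter-agnostic guarantee of Huang et al. (2024) is $\tilde O(\epsilon^{-(4+\delta)})$ for both resources, under stronger assumptions.

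## 1 Introduction

Adversarial training and distributionally robust learning lead to problems of the form
$$\min_{x\in\mathbb R^p}\max_{y\in\mathcal Y}f(x,y),$$
often with data spread over a network. We study the nonconvex-strongly-concave (NC-SC) case. Fast methods for it are tuned to the smoothness $L$, the strong concavity $\mu$, the noise level $\sigma$ and the connectivity of the network. A node rarely knows these quantities.

Huang et al. (2024) introduced a distributed method, D-AdaST, that needs none of them. Their Theorem 2 gives an $\epsilon$-stationary point after $\tilde O(\epsilon^{-(4+\delta)})$ iterations, each using one sample per node and one communication round. The theorem assumes bounded stochastic gradients and Lipschitz second derivatives, and its transient time grows without bound as $\delta\to0$.

Minibatches can reduce communication. However, the optimal numbers of samples and rounds scale as $\kappa\Delta$ and $\sqrt\kappa\Delta$, where $\kappa=L/\mu$, so the right batch size depends on $\kappa$. Grid search and budget doubling do not settle this, because a failed run does not say which resource was lacking. This leads to the question:

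*Can one method, given no problem parameter, be optimal in samples and in communication in the same run?*

**Contributions.** We answer this question affirmatively for small $\epsilon$.

- We prove that zero-respecting methods with preset batch sizes lose a factor $\Omega(\kappa^{1/4})$ in one resource, even when $L$, $\sigma$ and the network are known (Theorem 1).
- We propose D-Audit. When progress stalls, it tests the inequalities in its own convergence proof and doubles one of four tuning quantities. With high probability, the doubled quantity was always too small.
- We prove that D-Audit has the optimal leading sample complexity, with linear speedup in $n$ (Theorem 2). In the same run, its communication is worst-case optimal up to a factor $\log(1/\epsilon)$ on time-varying networks, and up to a constant on fixed networks (Corollary 1). We need no bound on gradients, heterogeneity or the dual domain, and no second derivatives.

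### 1.1 Related Works

**Tuned nonconvex minimax methods.** On one machine, the deterministic lower bound is $\Omega(\sqrt\kappa L\Delta\epsilon^{-2})$ (Li et al., 2021; Zhang et al., 2021). The stochastic lower bound is $\Omega(\kappa L\Delta\sigma^2\epsilon^{-4})$ (Zhang et al., 2026; Zhou, 2026). For upper bounds with known parameters, see Lin et al. (2020b), Zhang et al. (2022) and Wu et al. (2026). Over networks, the tuned method of Chen et al. (2024) uses $\tilde O(\kappa^2\epsilon^{-2})$ rounds. Its $\epsilon^{-3}$ sample bound needs mean-square smoothness, which we do not assume.

**Parameter-agnostic methods.** D-AdaST builds on TiAda (Li et al., 2023), which followed NeAda (Yang et al., 2022). Gong et al. (2025) obtain noise-adaptive rates. Zhai et al. (2026) remove the exponent $\delta$ on one machine, assuming mean-square smoothness. For minimization, Li et al. (2024) give a parameter-free decentralized method, and Ji and Lan (2026) adapt stepsizes and batch sizes in the convex case. None of these works gives a joint sample and communication guarantee for NC-SC problems.

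**Sources of the techniques.** Turning a lack of progress into a certificate against an assumption is the idea of Carmon et al. (2017). Validating candidates with large samples appears in Ghadimi and Lan (2013) and Attia and Koren (2024). Our inner solver applies the scheme of Nesterov (2005) to a dual function, as in Thekumparampil et al. (2019), and its auxiliary copy of $x$ is inspired by Kovalev and Gasnikov (2022). Our robust mean is that of Nemirovski and Yudin (1983). The new step is to attribute each stall to one of four unknowns without overestimating any of them by more than a constant factor.

**Notations.** The norm is Euclidean, $\mathcal P_S$ is the projection onto $S$, $\mathbb B(z,r)$ is a closed ball, and $\mathbf J=\mathbf 1\mathbf 1^T/n$. We write $y^*(x)=\arg\max_{y\in\mathcal Y}f(x,y)$ and $\Phi(x)=f(x,y^*(x))$. In our results, $O(\cdot)$ and $\Omega(\cdot)$ hide only universal constants.

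## 2 Distributed Parameter-Agnostic Minimax Methods

The $n$ nodes solve
$$\min_{x\in\mathbb R^p}\max_{y\in\mathcal Y}\ f(x,y)=\frac1n\sum_{i=1}^nf_i(x,y),\qquad f_i(x,y)=\mathbb E\,F_i(x,y;\xi_i),$$
where $\mathcal Y\subseteq\mathbb R^d$ is closed and convex. They share a clock and an initial point $(x_{\rm in},y_{\rm in})\in\mathbb R^p\times\mathcal Y$. The goal is a common point $\hat x$ with $\mathbb E\|\nabla\Phi(\hat x)\|^2\le\epsilon^2$.

A *sample* is one evaluation of $\nabla F_i$. In *round* $k$, node $i$ receives $O(p+d)$ numbers from each node $j$ with $(W_k)_{ij}\ne0$, and it knows these weights. Other local computation, including projection, is not counted. The problem classes are defined by Assumptions 1–4 in Section 3.1.

### 2.1 Suboptimality of Preset Sampling Schedules

A method started at the origin is *zero-respecting* if each node queries and outputs only *available* points. These are the points supported on coordinates that were nonzero in some stochastic gradient whose information could have reached the node. The following benchmarks are consequences of known constructions.

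**Proposition 1.** *There are universal constants $c_0,\kappa_0>0$ such that the following holds for zero-respecting methods when $\kappa\ge\kappa_0$ and $\epsilon^2\le c_0L\Delta$.*

*(a) On some instance, with probability at least $3/4$, no point with $\|\nabla\Phi\|\le2\epsilon$ is available from the first $c_0\kappa L\Delta\sigma^2/\epsilon^4$ samples drawn in the whole network.*

*(b) Suppose information needs at least $\chi$ rounds to pass, in either direction, between two disjoint sets of at least $n/3$ nodes each. On some noise-free instance, no such point is available in fewer than $c_0\chi\sqrt\kappa L\Delta/\epsilon^2$ rounds.*

*Both instances satisfy $\|\nabla f_i(0,0)\|=O(\epsilon)$.*

Call a method *scheduled* if each node draws $b_k$ samples just before round $k$, where the sequence $(b_k)$ is fixed in advance. The method may stop after any round. This covers D-AdaST, growing minibatches, and grid searches over such methods with preset budgets.

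**Theorem 1.** *Let $n=2$, $W_k=\mathbf J$ and $L=\sigma=1$. Let $K\ge\kappa_0$ and $\epsilon^2\le cK^{-3/4}$, where $c>0$ is a small universal constant. Consider the two classes $(\kappa,\Delta)=(\kappa_0,1)$ and $(\kappa,\Delta)=(K,K^{-3/4})$, with $\|\nabla f_i(0,0)\|\le1$. Suppose a scheduled zero-respecting method achieves $\mathbb E\|\nabla\Phi(\hat x)\|^2\le\epsilon^2$ on both classes, using in expectation at most*
$$\gamma\,\kappa\Delta\epsilon^{-4}\ \text{ samples per node}\qquad\text{and}\qquad\gamma\sqrt\kappa\,\Delta\epsilon^{-2}\ \text{ rounds}.$$
*Then $\gamma=\Omega(K^{1/4})$.*

**Remark 1.** The two classes have the same bounds on smoothness and noise, and the same network. Being told these parameters is therefore not enough to choose a schedule. The proofs are in Appendix A.3.

### 2.2 The Proposed D-Audit Algorithm

D-Audit maintains an inverse stepsize $\ell$, an inner length $m$, a batch size $b$ and a gossip length $\tau$. It uses
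$$H=\lceil\epsilon^{-1/20}\rceil,\quad B=\lceil1/\epsilon\rceil,\quad\omega=\frac{\epsilon}{H^3},\quad\lambda=\frac{16\ell}{m(m+1)},\quad\pi_k=\frac{2k}{m(m+1)},\quad\Theta=\frac{B\epsilon^2}{2000\,\ell}.$$
The number $H$ serves as a crude bound on every unknown. Routines tuned to $H$ are accurate but expensive, and they are called rarely.

**Communication and gradient routines.** Subscripts $x$ and $y$ select a block of a gradient.

- $\mathrm{Agree}_\tau$: for $\tau$ rounds, each node keeps the lexicographically largest of its own vector and those it receives.
- $\mathrm{Mix}_\tau$: perform $\tau$ gossip steps $\mathbf v\leftarrow W_k\mathbf v$, then $\mathrm{Agree}_\tau$.
- $\mathrm{Grad}(w)$: each node averages $b$ fresh samples at its copy of $w$, and $\mathrm{Mix}_\tau$ is applied.
- $\mathrm{Probe}(w,w')$: let $Q=\lceil100H/\omega^2\rceil$. Each node averages one fresh sample at each point $w+\frac jQ(w'-w)$, $1\le j\le Q$, and $\mathrm{Mix}_{H^2}$ is applied. Repeat this $H$ times. Among the $H$ results, return one that centers a smallest ball containing more than half of them. Write $\mathrm{Probe}(w)=\mathrm{Probe}(w,w)$.
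- $\mathrm{Resp}(x;y)$: repeat $y\leftarrow\mathcal P_{\mathcal Y}(y+\mathrm{Probe}_y(x,y)/H)$ for $H^3$ steps and return $y$.

**Blocks.** A block starts from a common *anchor* $(x^0,y^0)$. Let
$$X=\mathbb B(x^0,1/\ell),\qquad Y=\mathcal Y\cap\mathbb B(y^0,2H^2),\qquad Z=X\times Y.$$
For $t=0,\dots,B-1$, each node sets $u_0=v_0=(x^t,y^t)$ and computes, for $k=1,\dots,m$,
$$
\begin{aligned}
w_k&=(a_k,y_k)=\tfrac{k-1}{k+1}u_{k-1}+\tfrac2{k+1}v_{k-1},\\
g_k^x&=\mathrm{Grad}_x(a_k,y_k),& x_k&=\mathcal P_X\big((12x^t-a_k-g_k^x/\ell)/11\big),\\
g_k^y&=\mathrm{Grad}_y(x_k,y_k),& G_k&=\big(\ell(x_k-a_k),\,g_k^y\big),\\
u_k&=\mathcal P_Z\big(w_k+\tfrac1{4\ell}G_k\big),& v_k&=\mathcal P_Z\Big(\tfrac m{m+1}\big(v_{k-1}+\tfrac k{8\ell}G_k\big)+\tfrac1{m+1}v_0\Big).
\end{aligned}\tag{1}
$$
It then sets $x^{t+1}=\sum_k\pi_kx_k$ and $y^{t+1}=u_m^y$.

At the end, let $x'$ be the result of $\mathrm{Agree}_{H^2}$ on the nodes' copies of $x^B$. Put $w=(x^0,y^0)$ and $w'=(x',\mathrm{Resp}(x';y^0))$. The block is *accepted* if
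$$\langle\mathrm{Probe}(w,w'),\,w-w'\rangle\ge2\Theta,\tag{2}$$
and then $w'$ becomes the anchor. Otherwise the block is *rejected* and the anchor stays.

**Tests.** The following tests use the stored record of a rejected block.

*Network.* For each Grad call, apply $\mathrm{Agree}_{H^2}$ to its outputs and $\mathrm{Mix}_{H^2}$ to its inputs. The block is *unmixed* if some node's output differs from the first result or is farther than $\omega$ from the second. The verdict is shared by $\mathrm{Agree}_{H^2}$. If the block is not unmixed, all nodes computed identical iterates in it.

*Noise.* Let $\hat e_{t,k}=(g_k^x-\mathrm{Probe}_x(a_k,y_k),\ g_k^y-\mathrm{Probe}_y(x_k,y_k))$ and $r_{t,k}=v_{k-1}^y-y^t$, using the iterates of step $t$. For any array $e$ of this shape, define
$$\mathcal N_\gamma(e)=\sum_{t=0}^{B-1}\Big\{\frac\gamma{2\ell}\sum_k\|e_{t,k}\|^2+\frac\gamma{4\lambda}\Big\|\sum_k\pi_ke^y_{t,k}\Big\|^2+\sum_k\Big(\pi_k\langle e^y_{t,k},r_{t,k}\rangle-\frac{\lambda\|r_{t,k}\|^2}{2\gamma m}\Big)\Big\}.\tag{3}$$
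The block is *noisy* if $\mathcal N_2(\hat e)>\Theta$.

*Curvature.* Let $\hat y^0=y^0$ and $\hat y^t=\mathrm{Resp}(x^t;y^0)$ for $1\le t\le B$. The block is *flat* if
$$\Big\langle\mathrm{Probe}_y\big(x,\tfrac{3y+y'}4\big)-\mathrm{Probe}_y\big(x,\tfrac{y+3y'}4\big),\,y'-y\Big\rangle<100\lambda\|y'-y\|^2-2\omega\|y'-y\|\tag{4}$$
for one of the triples $(x,y,y')=(x^j,y^{t+1},\hat y^j)$ with $0\le t<B$ and $j\in\{t,t+1\}$.

*Polishing.* Starting from each $x=x^t$ with $t<B$, repeat the following $H^3$ times. Compute $g=\mathrm{Probe}_x(x,\mathrm{Resp}(x;y^0))$. If $\|g\|\le3\epsilon/4$, polishing *succeeds* at $x$. Otherwise set $x\leftarrow x-\frac{\epsilon}{24\ell H^3}\frac g{\|g\|}$.

> **Algorithm 1: Distributed Minimax Method with Audited Doubling (D-Audit)**
>
> **Initialization:** $\ell=1/H$, $m=4$, $b=\tau=1$, and anchor $(x_{\rm in},\mathrm{Resp}(x_{\rm in};y_{\rm in}))$.
>
> **Repeat:** run a *sweep* of $H$ consecutive blocks. If more than $H/2$ are rejected, *audit* the sweep by applying only the first rule that holds.
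>
> 1. If some rejected block is unmixed, double $\tau$.
> 2. If every rejected block is noisy, double $b$.
> 3. If the first rejected block that is not noisy is flat, double $m$.
> 4. If polishing that block succeeds at some $x$, stop and output $\hat x=x$.
> 5. Otherwise, double $\ell$.
>
> **Safeguard:** stop and output $x_{\rm in}$ if the rounds or the samples per node would exceed $\epsilon^{-5}$, or if the output would be farther than $\epsilon^{-2}$ from $x_{\rm in}$.

## 3 Convergence Analysis

### 3.1 Assumptions

**Assumption 1** (Strong concavity and finite gap). The average $f(x,\cdot)$ is $\mu$-strongly concave on $\mathcal Y$ for every $x$, and $\Phi(x_{\rm in})-\inf\Phi\le\Delta$.

**Assumption 2** (Smoothness). Each $\nabla f_i$ is $L$-Lipschitz on $\mathbb R^p\times\mathcal Y$, with $L\ge\mu$.

**Assumption 3** (Stochastic gradient). Samples are independent and unbiased, and $\mathbb E\|\nabla F_i(w;\xi_i)-\nabla f_i(w)\|^2\le\sigma^2$ for all $i$ and $w$.

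**Assumption 4** (Connectivity). The matrices $W_k$ are deterministic and doubly stochastic, and $\rho_W:=\sup_k\|W_k-\mathbf J\|_2^2<1$.

**Remark 2.** Up to constants, these assumptions follow from those of Huang et al. (2024) and the boundedness of $\Phi$ used in their proof. Here the local functions need not be concave in $y$, and the matrices may change with time.

### 3.2 Main Results

With $P_0$ a sufficiently large universal constant, let
$$P=\max\Big\{P_0,\ L,\ \frac1\mu,\ \kappa,\ \sigma^2,\ \Delta,\ n,\ \frac1{1-\rho_W},\ \max_i\|\nabla f_i(x_{\rm in},y_{\rm in})\|\Big\}.$$
The algorithm is not given $P$.

**Theorem 2.** *Let Assumptions 1–4 hold and let $\epsilon\le P^{-20}$. D-Audit stops with a common output satisfying $\mathbb E\|\nabla\Phi(\hat x)\|^2\le\epsilon^2$. Its number $N$ of samples per node and its number $R$ of rounds satisfy*
$$N=O\Big(\frac{\kappa L\Delta\sigma^2}{n\epsilon^4}+\epsilon^{-15/4}\Big),\qquad R=O\Big(\frac{\sqrt\kappa L\Delta\log(1/\epsilon)}{(1-\rho_W)\epsilon^2}+\epsilon^{-3/2}\Big)$$
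*in expectation. With probability at least $1-\epsilon^{10}$, both bounds hold and $\|\nabla\Phi(\hat x)\|\le\epsilon$.*

On a fixed network, which is the setting of Huang et al. (2024), the logarithm can be removed.

**Corollary 1.** *Suppose also that $W_k=W$ for all $k$, and let $D$ be the unknown diameter of its directed graph. A variant of D-Audit with the same inputs has the same guarantees on $\hat x$ and $N$, and*
$$R=O\Big(\frac{D\sqrt\kappa L\Delta}{\epsilon^2}+\epsilon^{-3/2}\Big).$$
*Moreover, $D=O(\log(2n)/(1-\rho_W))$.*

**Remark 3** (Optimality). The second terms are dominated once $\epsilon^{1/4}\le\kappa L\Delta\sigma^2/n$ and $\epsilon^{1/2}\le L\Delta$, with $n\ge2$ in Corollary 1. For $\kappa\ge\kappa_0$, the sample bound then matches Proposition 1(a) on every network. Corollary 1 matches Proposition 1(b) whenever $\chi=\Omega(D)$, for example on paths. Theorem 2 matches it up to $\log(1/\epsilon)$ on the rotating stars of Appendix A.3. Theorem 1 shows that no scheduled zero-respecting method achieves Corollary 1.

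**Remark 4** (Comparison and limitations). Relative to D-AdaST, the exponent of $1/\epsilon$ drops from $4+\delta$ to $4$ for samples and from $4+\delta$ to $2$ for rounds. The leading sample term gains the factor $1/n$ and no longer depends on $\rho_W$. In return, D-Audit takes $\epsilon$ as an input, has nested loops, and stores one sweep. The condition $\epsilon\le P^{-20}$ replaces the transient time of D-AdaST. Its exponent and the universal constants are large, and we have not optimized them.

## 4 Conclusion

At high accuracy, not knowing the parameters of a distributed NC-SC problem on a fixed network costs only a constant factor in worst-case samples and communication. Preset sampling schedules cannot achieve this, while testing the cause of each stall does. The result is theoretical, and we report no experiments. It remains open whether a single-loop method with a short transient has the same guarantee.

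## References

- Arjevani, Y. and Shamir, O. (2015). Communication complexity of distributed convex learning and optimization. *NeurIPS*.
- Attia, A. and Koren, T. (2024). How free is parameter-free stochastic optimization? *ICML*.
- Carmon, Y., Duchi, J., Hinder, O., and Sidford, A. (2017). "Convex until proven guilty": Dimension-free acceleration of gradient descent on non-convex functions. *ICML*.
- Chen, L., Ye, H., and Luo, L. (2024). An efficient stochastic algorithm for decentralized nonconvex-strongly-concave minimax optimization. *AISTATS*.
- Dubins, L. and Savage, L. (1965). A Tchebycheff-like inequality for stochastic processes. *PNAS* 53.
- Ghadimi, S. and Lan, G. (2013). Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM J. Optim.* 23.
- Gong, X., Hao, J., and Liu, M. (2025). Adaptive algorithms with sharp convergence rates for stochastic hierarchical optimization. arXiv:2509.15399.
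- Huang, Y., Li, X., Shen, Y., He, N., and Xu, J. (2024). Achieving near-optimal convergence for distributed minimax optimization with adaptive stepsizes. arXiv:2406.02939.
- Ji, Y. and Lan, G. (2026). Stochastic auto-conditioned fast gradient methods with optimal rates. arXiv:2604.06525.
- Kovalev, D., Gasanov, E., Gasnikov, A., and Richtárik, P. (2021). Lower bounds and optimal algorithms for smooth and strongly convex decentralized optimization over time-varying networks. *NeurIPS*.
- Kovalev, D. and Gasnikov, A. (2022). The first optimal algorithm for smooth and strongly-convex-strongly-concave minimax optimization. *NeurIPS*.
- Li, H., Tian, Y., Zhang, J., and Jadbabaie, A. (2021). Complexity lower bounds for nonconvex-strongly-concave min-max optimization. arXiv:2104.08708.
- Li, J., Chen, X., Ma, S., and Hong, M. (2024). Problem-parameter-free decentralized nonconvex stochastic optimization. arXiv:2402.08821.
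- Li, X., Yang, J., and He, N. (2023). TiAda: A time-scale adaptive algorithm for nonconvex minimax optimization. *ICLR*.
- Lin, T., Jin, C., and Jordan, M. (2020a). On gradient descent ascent for nonconvex-concave minimax problems. *ICML*.
- Lin, T., Jin, C., and Jordan, M. (2020b). Near-optimal algorithms for minimax optimization. *COLT*.
- Nemirovski, A. and Yudin, D. (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.
- Nesterov, Y. (2005). Smooth minimization of non-smooth functions. *Math. Program.* 103.
- Thekumparampil, K., Jain, P., Netrapalli, P., and Oh, S. (2019). Efficient algorithms for smooth minimax optimization. *NeurIPS*.
- Wu, W. et al. (2026). Sharp fresh-gradient complexity of nonconvex-strongly-concave minimax optimization. arXiv:2610.00229.
- Yang, J., Li, X., and He, N. (2022). Nest your adaptive algorithm for parameter-agnostic nonconvex minimax optimization. *NeurIPS*.
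- Zhai, Z., Wang, X., Yan, W., Ding, L., and Zhang, Y.-J. A. (2026). Orthogonal updates for the win: Towards accelerated adaptive minimax optimization. arXiv:2611.11387.
- Zhang, S., Wu, Q., and Yang, J. (2026). Tight lower bounds for stochastic nonconvex-strongly-concave minimax optimization. arXiv:2609.35206.
- Zhang, S., Yang, J., Guzmán, C., Kiyavash, N., and He, N. (2021). The complexity of nonconvex-strongly-concave minimax optimization. *UAI*.
- Zhang, X., Aybat, N. S., and Gürbüzbalaban, M. (2022). SAPD+: An accelerated stochastic method for nonconvex-concave minimax problems. *NeurIPS*.
- Zhou, Q. (2026). Tight stochastic condition-number dependence in nonconvex-strongly-concave minimax optimization. arXiv:2609.30877.

## A Proof of the main results

**Proof Sketch.** Lemma 3 bounds the duality gap of one step of (1) along every sample path, without using strong concavity. Lemma 4 controls the noise in that bound, whether or not $\ell$, $m$ and $\tau$ are adequate. Lemmas 5 and 6 show that accepted blocks decrease $\Phi$. Lemma 7 shows that an audit doubles only a quantity that is too small. Counting blocks and audits then proves Theorem 2.

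### A.1 Supporting lemmas

**Lemma 1** (Lin et al., 2020a, Lemma 4.3). *The map $y^*$ is $\kappa$-Lipschitz, $\nabla\Phi(x)=\nabla_xf(x,y^*(x))$, and $\nabla\Phi$ is $L(1+\kappa)$-Lipschitz.*

The proof uses only the optimality conditions for $y^*$ and a local application of Danskin's theorem, so $\mathcal Y$ may be unbounded. The optimality condition also gives $\|y-y^*(x)\|\le\|\nabla_yf(x,y)\|/\mu$ for $y\in\mathcal Y$.

**Lemma 2** (Dubins and Savage, 1965). *Let $S$ be a finite sum of square-integrable martingale differences, and let $V$ be the sum of their conditional variances. For $a,\beta>0$, we have $\Pr(S\ge a+\beta V)\le1/(1+a\beta)$.*

We also use Hoeffding's bound in the following form. If each of $H$ successive events has conditional probability at most $1/4$, then at least $H/2$ of them occur with probability at most $e^{-H/8}$.

### A.2 Key Lemmas

Assume the hypotheses of Theorem 2. Then $P\le H\le2\epsilon^{-1/20}$ and $\epsilon\ge H^{-20}$. Numerical inequalities between expressions in $H$ and $\epsilon$ hold because $H\ge P_0$. Put
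$$\tau^*=\Big\lceil\frac{20\log(1/\epsilon)}{1-\rho_W}\Big\rceil\le H^2,\qquad b^*(m)=\frac{240000\,m\sigma^2}{n\epsilon^2}.$$

**Lemma 3** (One step). *Consider a block in which every Grad call returns a common vector, and suppose $\ell\ge L$. Let*
$$e_{t,k}=\big(g_k^x-\nabla_xf(a_k,y_k),\ g_k^y-\nabla_yf(x_k,y_k)\big),$$
*and let $\nu_t$ be the $t$-th summand of $\mathcal N_1(e)$. For all $x\in X$ and $y\in Y$,*
$$f(x^{t+1},y)+5\ell\|x^{t+1}-x^t\|^2\le f(x,y^{t+1})+6\ell\|x-x^t\|^2+2\lambda\|y-y^t\|^2+\nu_t.\tag{5}$$

*Proof.* We drop the index $t$ from $e$ and $r$. Define
$$h(x;a,y)=f(x,y)+6\ell\|x-x^t\|^2-\tfrac\ell2\|x-a\|^2,\qquad\Psi(w)=\min_{x\in X}h(x;w).$$
The function $h$ is convex in $x$ and concave in $w=(a,y)$, and $\nabla_wh(x_k;w_k)=G_k-(0,e_k^y)$. Let
$$\Pi_k=\max_{u\in Z}\big\{\langle G_k,u-w_k\rangle-2\ell\|u-w_k\|^2\big\}.$$
This maximum is attained at $u_k$.

*Step 1: the update of $u_k$.* Write $u_k-w_k=(s_a,s_y)$. Since $a_k,x_k\in X$, we have $s_a=(x_k-a_k)/4$. Fix $x\in X$ and put $s=x-x_k$. The definition of $x_k$ gives
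$$\langle g_k^x+12\ell(x_k-x^t)-\ell(x_k-a_k),s\rangle\ge0.$$
Also $\|\nabla_xf(x_k,y_k)-g_k^x\|\le4\ell\|s_a\|+\|e_k^x\|$. Expand $h$ at $(x_k;w_k)$, using smoothness of $f$ and $\|s-s_a\|^2\le2\|s\|^2+2\|s_a\|^2$. This gives
$$
\begin{aligned}
h(x;u_k)\ge{}&h(x_k;w_k)+\langle G_k,u_k-w_k\rangle-\|e_k^y\|\|s_y\|-(4\ell\|s_a\|+\|e_k^x\|)\|s\|\\
&+\tfrac92\ell\|s\|^2-\ell\|s_a\|^2-\tfrac\ell2\|s_y\|^2.
\end{aligned}
$$
Use $4\|s_a\|\|s\|\le\|s_a\|^2+4\|s\|^2$, and bound each of the two noise products by $AA'\le A^2/(2\ell)+\ell A'^2/2$. The terms in $\|s\|^2$ cancel, so
$$\Psi(u_k)\ge h(x_k;w_k)+\Pi_k-\frac{\|e_k\|^2}{2\ell}.\tag{6}$$

*Step 2: the update of $v_k$.* Let $\alpha_k=k/(8\ell)$ and $A_k=\sum_{j\le k}\alpha_j=k(k+1)/(16\ell)$. Then $A_k\ge4\ell\alpha_k^2$, $A_m=1/\lambda$ and $\pi_k=\lambda\alpha_k$. The point $v_k$ maximizes
$$\alpha_k\langle G_k,v\rangle-\tfrac12\|v-v_{k-1}\|^2-\tfrac1{2m}\|v-v_0\|^2$$
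over $Z$. Testing $\Pi_k$ at $w_k+\frac{\alpha_k}{A_k}(v_k-v_{k-1})$, a convex combination of $u_{k-1}$ and $v_k$, shows that
$$\alpha_k\langle G_k,v_k-v_{k-1}\rangle-\tfrac12\|v_k-v_{k-1}\|^2\le A_k\Pi_k.$$
Strong concavity of the objective defining $v_k$ therefore gives, for every $c\in Z$,
$$\alpha_k\langle G_k,c-v_{k-1}\rangle\le A_k\Pi_k+\frac{\|c-v_{k-1}\|^2-\|c-v_k\|^2}2+\frac{\|c-v_0\|^2-\|v_k-v_0\|^2}{2m}.\tag{7}$$

*Step 3: summation.* We have $A_kw_k=A_{k-1}u_{k-1}+\alpha_kv_{k-1}$. Concavity of $h(x_k;\cdot)$ and the bound $\Psi\le h(x_k;\cdot)$ give
$$\alpha_kh(x_k;c)+A_{k-1}\Psi(u_{k-1})\le A_kh(x_k;w_k)+\alpha_k\langle G_k-(0,e_k^y),c-v_{k-1}\rangle.$$
Insert (6) and (7), sum over $k$, multiply by $\lambda$, and use convexity in $x$:
$$h(x^{t+1};c)\le\Psi(u_m)+\lambda\|c-v_0\|^2+\sum_k\Big(\frac{\|e_k\|^2}{2\ell}+\pi_k\langle e_k^y,v_{k-1}^y-c^y\rangle-\frac{\lambda\|v_k-v_0\|^2}{2m}\Big).$$
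Take $c=(x^{t+1},y)$. Then $v_{k-1}^y-y=r_k+(y^t-y)$, and
$$\Big\langle\sum_k\pi_ke_k^y,\,y^t-y\Big\rangle\le\lambda\|y-y^t\|^2+\frac1{4\lambda}\Big\|\sum_k\pi_ke_k^y\Big\|^2.$$
Finally, $\sum_k\|v_k-v_0\|^2\ge\sum_k\|r_k\|^2$, $\lambda\le\ell$, and $\Psi(u_m)\le f(x,y^{t+1})+6\ell\|x-x^t\|^2$. This proves (5). ∎

For an arbitrary block, let $\tilde e_{t,k}$ be the pure sampling error. Its two parts are the exact network averages of the local minibatch errors in the two Grad calls, each taken at the node's own query point. If the nodes disagree, $r_{t,k}$ in (3) refers to node 1.

**Lemma 4** (Noise).

*(a) If $\|e_{t,k}-e'_{t,k}\|\le\eta$ for all $t,k$, then $\mathcal N_\gamma(e)\le\mathcal N_{2\gamma}(e')+6\gamma B\eta^2/\lambda$.*

*(b) If $b\ge b^*(m)$, then $\Pr(\mathcal N_4(\tilde e)>\Theta/2)\le1/4$, conditionally on the history before the block. This holds for all $\ell$, $\tau$ and $m\ge4$.*

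*Proof.* We use $\sum_k\pi_k=1$ and $\pi_k\le2/m$.

(a) Apply $\|u+v\|^2\le2\|u\|^2+2\|v\|^2$ to the first two terms of (3). In the third term use
$$\pi_k\eta\|r_{t,k}\|\le\frac{\lambda\|r_{t,k}\|^2}{4\gamma m}+\frac{\gamma m\pi_k^2\eta^2}\lambda.$$
The excess for each $t$ is at most $\gamma\eta^2\big(\frac m\ell+\frac1{2\lambda}+\frac2\lambda\big)$, and $m/\ell\le3.2/\lambda$.

(b) The case $\sigma=0$ is trivial. Let $\bar\sigma^2=\sigma^2/(nb)$. In the order drawn, the parts of $\tilde e$ are martingale differences with conditional second moments at most $\bar\sigma^2$. Hence the first two terms of $\mathcal N_4(\tilde e)$ have total mean at most
$$B\bar\sigma^2\Big(\frac{4m}\ell+\frac2{m\lambda}\Big)\le\frac{5Bm\bar\sigma^2}\ell.$$
By Markov's inequality, they exceed $\Theta/4$ with probability at most $40000\,m\bar\sigma^2/\epsilon^2$.

The vectors $r_{t,k}$ are bounded and predictable. So $S=\sum\pi_k\langle\tilde e^y_{t,k},r_{t,k}\rangle$ is a martingale sum with $V\le4\bar\sigma^2m^{-2}\sum\|r_{t,k}\|^2$. The third terms of $\mathcal N_4(\tilde e)$ add up to at most $S-\frac{\lambda m}{32\bar\sigma^2}V$. By Lemma 2, this exceeds $\Theta/4$ with probability at most
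$$\frac{128\bar\sigma^2}{\lambda m\Theta}\le\frac{20000\,m\bar\sigma^2}{\epsilon^2}.$$
The two probabilities sum to at most $1/4$. ∎

**Synchronization.** A product $M$ of at least $\tau^*$ consecutive matrices $W_k$ satisfies
$$\|M-\mathbf J\|_2\le\epsilon^{10}<1/n.\tag{8}$$
All entries of $M$ are then positive, so every node reaches every other during those rounds. Thus $\mathrm{Agree}_\tau$ always returns a common vector when $\tau\ge\tau^*$. Since $H^2\ge\tau^*$, all nodes take the same branches of Algorithm 1 on every sample path.

**The good event.** Let $\mathcal E$ be the event that the following statements hold throughout the run.

- (E1) Every sample is within $\epsilon^{-8}$ of its mean.
- (E2) In more than half of the repetitions of each Probe, the exact network average of the inputs is within $\omega/5$ of its mean.
- (E3) In each sweep with $b\ge b^*(m)$, at most $H/2$ blocks have $\mathcal N_4(\tilde e)>\Theta/2$.

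The safeguard allows at most $\epsilon^{-5}$ samples per node, and hence at most that many Probes and sweeps. A repetition in (E2) fails with probability at most $25\sigma^2/(Q\omega^2)\le1/4$. Chebyshev's inequality, Hoeffding's bound and Lemma 4(b) give
$$\Pr(\mathcal E^c)\le n\sigma^2\epsilon^{11}+2\epsilon^{-5}e^{-H/8}\le\epsilon^{10}.\tag{9}$$

Let $\mathcal R$ be the set of feasible points within $\epsilon^{-2}$ of $(x_{\rm in},y_{\rm in})$, and put $\zeta=5H^3\omega^2$.

**Lemma 5** (Accurate routines). *On $\mathcal E$, the following hold.*

*(a) Let $\tau\ge\tau^*$, and let the inputs of $\mathrm{Mix}_\tau$ be averages of samples at points of $\mathcal R$. Its output is common and is within $\omega/10$ of their exact average.*

*(b) For $w,w'\in\mathcal R$, $\mathrm{Probe}(w,w')$ is within $\omega$ of $\frac1Q\sum_j\nabla f(w+\frac jQ(w'-w))$.*

*(c) If $\|x-x_{\rm in}\|\le H^2/\epsilon$ and $\|y-y^*(x)\|\le3H^2$, then $\hat y=\mathrm{Resp}(x;y)$ satisfies*
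$$\|\hat y-y^*(x)\|\le3H\omega,\qquad\Phi(x)-f(x,\hat y)\le\zeta.\tag{10}$$
*Moreover, $\mathrm{Probe}_x(x,\hat y)$ is within $\epsilon/8$ of $\nabla\Phi(x)$.*

*Proof.* (a) On $\mathcal R$ we have $\|\nabla f_i\|\le H+H\epsilon^{-2}$, so by (E1) the inputs have norm at most $2\epsilon^{-8}$. The output is one node's gossip value. By (8), its error is at most $2\sqrt n\,\epsilon^2\le\omega/10$.

(b) By (a) and (E2), more than half of the results are within $\omega/3$ of the target. The selected ball therefore has radius at most $2\omega/3$, and it contains one of these results.

(c) Write $y^*=y^*(x)$. Since $\|y_{\rm in}-y^*(x_{\rm in})\|\le H^2$, Lemma 1 shows that $(x,y)\in\mathcal R$ whenever $y\in\mathcal Y$ and $\|y-y^*\|\le3H^2$. Consider a step $y\mapsto y^+$ with gradient error $e$. Smoothness, strong concavity and the projection inequality give
$$\Phi(x)-f(x,y^+)\le\frac{H-\mu}2\|y-y^*\|^2-\frac H2\|y^+-y^*\|^2+\langle e,y^+-y^*\rangle.\tag{11}$$
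With $e=0$, this shows that the exact step contracts the distance to $y^*$ by the factor $\sqrt{1-\mu/H}$. By (b) and nonexpansiveness of the projection, the actual step satisfies
$$\|y^+-y^*\|\le\Big(1-\frac1{2H^2}\Big)\|y-y^*\|+\frac\omega H.$$
So the iterates stay within $3H^2$ of $y^*$, and the last two are within $3H^2e^{-H/3}+2H\omega\le3H\omega$. Applying (11) to the last step completes the proof of (10). The error in the gradient of $\Phi$ is at most $3LH\omega+\omega\le4\epsilon/H\le\epsilon/8$. ∎

Call the state of the algorithm *regular* if
$$1/H\le\ell\le2L,\qquad4\le m\le160\sqrt\kappa,\qquad b\le\max\{1,2b^*(m)\},\qquad\tau\le2\tau^*,\tag{12}$$
the anchor satisfies (10), and
$$\|x^0-x_{\rm in}\|\le2000\big(\Phi(x_{\rm in})-\Phi(x^0)\big)/\epsilon.\tag{13}$$

Consider a block started in a regular state. Every $x$ used in the block or its tests is within $2H$ of $x^0$. Hence $\|x-x_{\rm in}\|\le H^2/\epsilon$ and $\|y^0-y^*(x)\|\le3H^2$, and also $Z\subseteq\mathcal R$. Lemma 5 therefore applies to all the calls involved. From (12) we also get $B\zeta/\Theta=O(H^{-2})$ and $B\omega^2/(\lambda\Theta)=O(H^{-5})$, so
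$$B\zeta\le\Theta/250,\qquad B\omega^2/\lambda\le\Theta/250.\tag{14}$$

**Lemma 6** (Descent test). *On $\mathcal E$, consider a block started in a regular state. If it is accepted, then $\Phi(x^0)-\Phi(x')\ge\Theta$ and the new state is regular. If it is rejected, then $\Phi(x^0)-\Phi(x')\le3\Theta$.*

*Proof.* Every node's copy of $x^B$ lies in $X$, so $x'\in X$. Therefore
$$\|w-w'\|\le(1+\kappa)/\ell+6H\omega\le3H/\ell.$$
The target in Lemma 5(b) is within $L\|w-w'\|/Q$ of the mean of $\nabla f$ on the segment. Using (10) at both endpoints, the left side of (2) differs from $\Phi(x^0)-\Phi(x')$ by at most
$$\frac{3H\omega}\ell+\frac{9LH^2}{Q\ell^2}+\zeta\le\frac{4\epsilon}{H^2\ell}+\zeta\le\Theta.$$
This proves both bounds. An accepted block moves $x^0$ by at most $1/\ell\le2000\,\Theta/\epsilon$, which preserves (13). The new anchor satisfies (10) by Lemma 5(c). ∎

**Lemma 7** (Audits are correct). *On $\mathcal E$, consider the audit of a sweep started in a regular state. Rules 1 to 5 of Algorithm 1 can apply only if, respectively,*
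$$\tau<\tau^*,\qquad b<b^*(m),\qquad m<80\sqrt\kappa,\qquad\|\nabla\Phi(\hat x)\|\le7\epsilon/8,\qquad\ell<L.$$
*In particular, the state remains regular.*

*Proof.* By Lemma 6, every block of the sweep starts in a regular state.

*Rule 1.* If $\tau\ge\tau^*$, Lemma 5(a) shows that no block is unmixed.

If Rule 1 does not apply, each Grad output in a rejected block is common and is within $1.1\omega$ of the exact average of its inputs. By Lemma 5(b), these blocks satisfy
$$\|\hat e_{t,k}-e_{t,k}\|\le3\omega,\qquad\|\hat e_{t,k}-\tilde e_{t,k}\|\le2.1\sqrt2\,\omega\le3\omega.$$
Lemma 4(a) and (14) then give
$$\mathcal N_1(e)\le\mathcal N_2(\hat e)+\Theta/2,\qquad\mathcal N_2(\hat e)\le\mathcal N_4(\tilde e)+\Theta/2.\tag{15}$$

*Rule 2.* By (15), more than $H/2$ blocks have $\mathcal N_4(\tilde e)>\Theta/2$. By (E3), $b<b^*(m)$.

*Rule 3.* For a tested triple, let $\phi(s)=f(x,y+s(y'-y))$ and $q=\phi'(1/4)-\phi'(3/4)$. The left side of (4) is within $2\omega\|y'-y\|$ of $q$, and strong concavity gives $q\ge\frac\mu2\|y'-y\|^2$. So (4) implies
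$$\mu<200\lambda\le6400L/m^2,$$
that is, $m<80\sqrt\kappa$. This step uses $\ell\le2L$ and does not need $\ell\ge L$.

*Rule 4.* This follows from the last statement of Lemma 5(c).

*Rule 5.* Suppose that $\ell\ge L$ and that the selected block is not flat. We show that polishing succeeds, so Rule 5 is not reached.

Since (4) fails, each tested triple has
$$q\ge100\lambda\|y'-y\|^2-4\omega\|y'-y\|\ge96\lambda\|y'-y\|^2-\omega^2/\lambda.$$
Because $\phi'$ is nonincreasing,
$$2\phi(\tfrac12)-\phi(0)-\phi(1)=\int_0^{1/2}\big(\phi'(s)-\phi'(1-s)\big)\,ds\ge\frac q4.$$
Put $\delta_t=\|y^t-\hat y^t\|$, $\delta'_t=\|y^{t+1}-\hat y^t\|$ and $\tilde y=(y^{t+1}+\hat y^{t+1})/2$. Apply the last two displays to the two triples of step $t$. With (10) and $f(x,\cdot)\le\Phi(x)$, they give
$$
\begin{aligned}
2f(x^{t+1},\tilde y)&\ge f(x^{t+1},y^{t+1})+\Phi(x^{t+1})+24\lambda\delta_{t+1}^2-\zeta-\frac{\omega^2}{4\lambda},\\
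f(x^t,y^{t+1})&\le\Phi(x^t)-24\lambda(\delta'_t)^2+\zeta+\frac{\omega^2}{4\lambda}.
\end{aligned}\tag{16}
$$
Define
$$\Gamma_t=\Phi(x^t)-\min_{x\in X}\big\{\Phi(x)+6\ell\|x-x^t\|^2\big\}\ge0.$$
We have $\tilde y\in Y$, because $\|\hat y^{t+1}-y^0\|\le\kappa/\ell+6H\omega\le2H^2$. Apply (5) with $y=\tilde y$ at three points: $x^{t+1}$, $x^t$ and a minimizer in the definition of $\Gamma_t$. Adding the results with weights $1,\frac12,\frac12$ gives
$$
\begin{aligned}
2f(x^{t+1},\tilde y)+4\ell\|x^{t+1}-x^t\|^2\le{}&f(x^{t+1},y^{t+1})+\tfrac12f(x^t,y^{t+1})+\tfrac12\big(\Phi(x^t)-\Gamma_t\big)\\
&+4\lambda\|\tilde y-y^t\|^2+2\nu_t.
\end{aligned}
$$
Since $\|\tilde y-y^t\|\le\delta_{t+1}/2+\delta'_t+\delta_t$, we have
$$4\|\tilde y-y^t\|^2\le3\delta_{t+1}^2+12(\delta'_t)^2+12\delta_t^2.$$
Combining these bounds with (16),
$$\Phi(x^{t+1})+12\lambda\delta_{t+1}^2+4\ell\|x^{t+1}-x^t\|^2+\frac{\Gamma_t}2\le\Phi(x^t)+12\lambda\delta_t^2+2\nu_t+2\zeta+\frac{\omega^2}\lambda.$$

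Now sum over $t$, noting that $\delta_0=0$. The block was rejected and $x'=x^B$, so Lemma 6 gives $\Phi(x^0)-\Phi(x^B)\le3\Theta$. It is not noisy, so (15) gives $\sum_t\nu_t\le2\Theta$. With (14),
$$\sum_{t<B}\Big(4\ell\|x^{t+1}-x^t\|^2+\frac{\Gamma_t}2\Big)\le8\Theta.$$
By the Cauchy–Schwarz inequality and $B\epsilon\le2$, every $x^t$ is within $\sqrt{2B\Theta/\ell}\le1/(15\ell)$ of $x^0$. Moreover, some $t<B$ satisfies
$$\Gamma_t\le\frac{16\Theta}B=\frac{\epsilon^2}{125\,\ell}.\tag{17}$$

Suppose polishing from this $x^t$ does not succeed. Its steps have length $\eta=\epsilon/(24\ell H^3)$, and $\nabla\Phi$ is $2H^2$-Lipschitz. Each step therefore decreases $\Phi$ by at least
$$\eta\Big(\frac{3\epsilon}4-\frac\epsilon8\Big)-H^2\eta^2\ge\frac{\eta\epsilon}2.$$
The final point is within $\epsilon/(24\ell)$ of $x^t$, so it lies in $X$. Using it in the definition of $\Gamma_t$ gives
$$\Gamma_t\ge\frac{\epsilon^2}{48\,\ell}-6\ell\Big(\frac\epsilon{24\ell}\Big)^2=\frac{\epsilon^2}{96\,\ell}.$$
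This contradicts (17). ∎

### A.3 Proof of Proposition 1 and Theorem 1

*Proof of Proposition 1.* (a) We use Zhang et al. (2026, Theorem 4.1, with Proposition 3.1 and Lemma 3.5). For $\kappa\ge8$ and $\epsilon^2\le c_0L\Delta$, they construct an unconstrained instance with $\|\nabla f(0,0)\|=O(\epsilon)$. On it, $\|\nabla\Phi(x)\|>2\epsilon$ whenever the last coordinate of $x$ is zero. With probability at least $3/4$, the first $c_0\kappa L\Delta\sigma^2/\epsilon^4$ zero-respecting queries do not reveal that coordinate. Give this instance to every node and list all queries of the network in time order.

(b) We split a chain between two groups of nodes, following Arjevani and Shamir (2015). Take the instance of Li et al. (2021, Theorem 1 and Eq. (6)) for the parameters $(L/C,\mu,\Delta,2\epsilon)$, where $C$ is a large universal constant. With its $T=\Omega(\sqrt\kappa L\Delta/\epsilon^2)$ coordinates in chain order, it has the form $f=\sum_{j\le T}\phi_j$, where:

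- $\phi_j$ is $O(L/C)$-smooth and depends only on coordinates $j-1$ and $j$ (only on coordinate 1 if $j=1$);
- $\nabla\phi_j(0)=0$ for $j\ge2$, and $\|\nabla\phi_1(0)\|=O(\epsilon)$;
- $\|\nabla\Phi\|>2\epsilon$ while the last two coordinates are zero.

Let $V_1,V_2$ be the two sets of nodes. Give $\frac n{|V_1|}\sum_{j\text{ odd}}\phi_j$ to each node of $V_1$, give $\frac n{|V_2|}\sum_{j\text{ even}}\phi_j$ to each node of $V_2$, and give zero to the rest. Terms of equal parity use disjoint coordinates, so each local function is $L$-smooth when $C$ is large. Coordinate $j\ge2$ can first be revealed only by a node that holds $\phi_j$ and has received coordinate $j-1$. Each new coordinate therefore takes at least $\chi$ rounds. ∎

For the time-varying case in Remark 3, use the rotating stars of Kovalev et al. (2021). Take $n=3k$ nodes, and let the center of a star cycle through the $k$ nodes of the middle third. With $W=I-\text{Laplacian}/n$, we get $\rho_W=(1-1/n)^2$. A center can forward what it receives only at its next turn. Hence the outer thirds have $\chi\ge k\ge1/(3(1-\rho_W))$.

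*Proof of Theorem 1.* Let $k_1=\lceil c_0\sqrt{\kappa_0}\,\epsilon^{-2}\rceil$ and $S=b_1+\dots+b_{k_1}$.

In the first class, take the instance of Proposition 1(b) with $\chi=1$. Stopping before round $k_1$ gives $\|\nabla\Phi(\hat x)\|>2\epsilon$, so the method reaches that round with probability at least $3/4$. Its sample bound gives
$$\tfrac34S\le\gamma\kappa_0\epsilon^{-4}.\tag{18}$$

If $\gamma>c_0\sqrt{\kappa_0}K^{1/4}/4$, we are done. Otherwise the expected number of rounds on the second class is at most $\gamma K^{-1/4}\epsilon^{-2}\le k_1/4$. With probability at least $3/4$, the method then stops by round $k_1$, having drawn at most $2S$ samples in total.

Take the instance of Proposition 1(a) in the second class. If $2S\le c_0K^{1/4}\epsilon^{-4}$, then $\|\nabla\Phi(\hat x)\|>2\epsilon$ with probability at least $1/2$, which contradicts the accuracy guarantee. So $2S>c_0K^{1/4}\epsilon^{-4}$, and (18) gives $\gamma=\Omega(K^{1/4})$. ∎

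### A.4 Proof of Theorem 2 and Corollary 1

*Proof of Theorem 2.* Work first on $\mathcal E$. The initial state is regular, because $1/H\le\mu\le L$ and Lemma 5(c) applies to the first call of Resp. By Lemmas 6 and 7, all later states are regular.

*Audits and blocks.* Every audit except the last doubles one quantity. By (12), there are $O(\log(1/\epsilon))$ audits, and hence at most $H$. By Lemma 6 and $\ell\le2L$, at most $4000L\Delta/(B\epsilon^2)$ blocks are accepted. In a completed sweep without an audit, at least half of the blocks are accepted. The total number of blocks is therefore at most
$$\frac{8000L\Delta}{B\epsilon^2}+2H^2=O(H^2/\epsilon).$$

*Cost of Grad.* A block makes $2Bm$ calls, so there are $O(\sqrt\kappa L\Delta\epsilon^{-2}+H^3/\epsilon)$ calls in all. By (12), each uses $O(1+\sqrt\kappa\sigma^2/(n\epsilon^2))$ samples per node and at most $4\tau^*$ rounds. The totals are
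$$O\Big(\frac{\kappa L\Delta\sigma^2}{n\epsilon^4}+\frac{H^5}{\epsilon^3}\Big)\text{ samples per node},\qquad O\Big(\frac{\sqrt\kappa L\Delta\,\tau^*}{\epsilon^2}+\frac{H^5}\epsilon\Big)\text{ rounds}.$$

*Other costs.* A descent test uses $O(H^3)$ Probes. An audit uses $O(BH^6)$ Probes, most of them for polishing. This gives $O(H^7/\epsilon)$ Probes in all. Each costs $HQ=O(H^8/\epsilon^2)$ samples per node and $2H^3$ rounds. Together they cost
$$O(H^{15}\epsilon^{-3})=O(\epsilon^{-15/4})\text{ samples per node},\qquad O(H^{10}/\epsilon)=O(\epsilon^{-3/2})\text{ rounds}.$$
The network tests and the remaining calls of Agree add $O(H^5/\epsilon)$ rounds.

*Output.* These bounds hold at every moment of the run and are smaller than $\epsilon^{-5}$, so the cost safeguard is not triggered on $\mathcal E$. The run therefore ends by Rule 4, at a point within $H^2/\epsilon$ of $x_{\rm in}$. Lemma 7 gives $\|\nabla\Phi(\hat x)\|\le7\epsilon/8$. With (9), this proves the high-probability statement.

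Outside $\mathcal E$, the safeguard bounds both costs by $\epsilon^{-5}$, which adds at most $\epsilon^5$ to their expectations. With Lemma 1, it also gives
$$\|\nabla\Phi(\hat x)\|\le H+H^3+2H^2\epsilon^{-2}\le\epsilon^{-3}.$$
Hence $\mathbb E\|\nabla\Phi(\hat x)\|^2\le\frac{49}{64}\epsilon^2+\epsilon^4\le\epsilon^2$. ∎

*Proof of Corollary 1.* Each node draws a uniform label in $[0,1]$, and the labels are almost surely distinct. In one round, each node learns the labels of its in-neighbors. The nodes then call $\mathrm{Agree}_{H^2}$ a total of $H^2\ge n^2$ times. In each call, every node proposes its largest incoming edge not yet announced, written as a pair of labels, or $(-1,-1)$ if none remains. After $O(H^4)$ rounds, all nodes know the graph.

By a common rule, they choose a root and shortest-path trees into and out of it. Summing along the first tree and broadcasting along the second computes an exact average in at most $2D$ rounds. Use this in place of $\mathrm{Mix}_\tau$ inside Grad. On $\mathcal E$, no block is then unmixed. The proof of Theorem 2 applies unchanged, with $2D$ rounds per Grad call.

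Finally, $\|W^k-\mathbf J\|_2\le1/(2n)$ for $k=\lceil2\log(2n)/(1-\rho_W)\rceil$. All entries of $W^k$ are then positive, so $D\le k$. ∎
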